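\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}

\title{The $\beta$ maps: a short elementary proof of the strong clustering on the complex unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed $\beta>1$, the $\beta$ matrices are rank-one corrections of the nilpotent Toeplitz matrices $T_n(e^{\mathbf{i}\theta})$. Schiavoni-Piazza, Meadon, and Serra-Capizzano proved that their eigenvalues cluster strongly on the unit circle, with no outliers if $\beta\ge2$, and with two positive outliers, tending to $\beta-1$ and $(\beta-1)^{-1}$, if $1<\beta<2$. We give a short, self-contained proof of the whole theorem. A bidiagonal similarity turns the $\beta$ matrix into a companion matrix. Away from the circle, and up to exponentially small errors, the characteristic equation is then linear: it reads $t=\beta-1$ inside and $t=(\beta-1)^{-1}$ outside. The intermediate value theorem and the mean value inequality finish the proof. No power series and no theorem of complex analysis are needed.
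\end{abstract}

\section{Introduction}

Let $\beta>1$, and consider the matrix-sequence $\{B_n\}_{n\in\N}$ obtained from the Toeplitz sequence $\{T_n(e^{\mathbf{i}\theta})\}_{n\in\N}$, $\mathbf{i}^2=-1$, by the rank-one correction of Definition~\ref{def:beta}. The unperturbed matrices are nilpotent. Nevertheless, Schiavoni-Piazza, Meadon, and Serra-Capizzano \cite[Theorem 4.1]{SMS} showed that all the eigenvalues of $B_n$ approach the unit circle, apart from two when $\beta<2$. Their motivation came from the $\beta$ map $x\mapsto\beta x \bmod 1$ \cite{Parry} and from the work of Verger-Gaugry \cite{VG} on the concentration of the conjugates of Parry numbers near the unit circle.

The purpose of this note is to give a simpler proof of their theorem. The closest earlier work is the following.
\begin{itemize}
\item The proof in \cite{SMS} is the only earlier one we know. It evaluates an auxiliary determinant by induction and then obtains the characteristic polynomial as a double sum by a Laplace expansion. Two further lemmas use Cauchy products and Mertens' theorem to find the limits of this polynomial and of its reversal. Hurwitz' theorem counts the outliers, and a change of sign shows that they are real. From this proof we keep the separation of the interior and the exterior of the circle, and the change of sign.
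\item For fixed polynomials $P$ and $Q$, it is well known that the roots of $t^nP(t)=Q(t)$ are governed by $Q$ inside the circle and by $P$ outside. Proofs by Rouch\'e's theorem are given by Hironaka \cite[Lemma 10]{Hir}, in connection with sequences studied by Salem and Boyd, and by Davies and Hager \cite[Theorems 12 and 15]{DH}, who treat Jordan blocks perturbed in the corners. The same principle guides our proof, but we do not invoke these results.
\end{itemize}

The simplification has two sources. First, $B_n$ is similar to an explicit companion matrix, so there is no determinant to compute. Second, on each side of the circle, an explicit nonvanishing factor turns the characteristic polynomial into a \emph{linear} function plus a small error. The limits of the outliers and the threshold $\beta=2$ can be read off from the two linear functions, and a single calculus lemma covers both sides and all $\beta>1$.

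Section~\ref{sec:not} fixes the notation and Section~\ref{sec:tools} contains the calculus lemma. The theorem is stated and proved in Section~\ref{sec:main}. In Section~\ref{sec:end} we note that the proof also gives exponential convergence of the outliers, and we compare with the numerical values in \cite{SMS}.

\section{Notations and Definitions}\label{sec:not}

We write $e_1,\dots,e_n$ for the canonical basis of $\C^n$, $e=e_1+\dots+e_n$, and $S^1$ for the unit circle. The Toeplitz matrix $J=T_n(e^{\mathbf{i}\theta})$ is the lower shift: $Je_k=e_{k+1}$ for $k<n$, and $Je_n=0$. Eigenvalues are counted with algebraic multiplicity.

\begin{definition}\label{def:beta}
For $\beta>1$, the $\beta$ matrix of order $n$ is
\[
B_n=J+(v-e_1)e^T,\qquad v=(\beta^{-1},\dots,\beta^{-n})^T .
\]
We set $p_n(t)=\det(tI-B_n)$ and
\[
a=\beta-1,\qquad s_k=\beta^{-1}+\dots+\beta^{-k}=\frac{1-\beta^{-k}}{a}.
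\]
\end{definition}

\begin{definition}
A sequence of $n\times n$ matrices $X_n$ is \emph{strongly clustered} at a closed set $S\subset\C$ if, for each $\epsilon>0$, the number of eigenvalues of $X_n$ farther than $\epsilon$ from $S$ stays bounded as $n\to\infty$.
\end{definition}

\section{Clustering Tools}\label{sec:tools}

We need only one tool, a form of the usual contraction argument.

\begin{lemma}\label{lem:linear}
Let $\Omega\subset\C$ be open, let $c$ be real, and let $f_n(t)=t-c+E_n(t)$. Assume that the $E_n$ are rational functions with real coefficients and no poles in $\Omega$, and that $E_n\to0$ and $E_n'\to0$ uniformly on $\Omega$. Then, for all large $n$:
\begin{itemize}
\item[(a)] if $c\notin\overline\Omega$, then $f_n$ has no zero in $\Omega$;
\item[(b)] if $c\in\Omega$, then $f_n$ has exactly one zero in $\Omega$. This zero is simple and real, and it tends to $c$.
\end{itemize}
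\end{lemma}

\begin{proof}
Every zero $\lambda\in\Omega$ of $f_n$ satisfies
\begin{equation}\label{eq:near}
|\lambda-c|\le\sup_\Omega|E_n|\longrightarrow0 .
\end{equation}
This gives (a) and the convergence in (b). For the rest of (b), fix a closed disk $K\subset\Omega$ with center $c$ and radius $\rho>0$. Take $n$ so large that $|E_n|<\rho$ and $|E_n'|\le\frac12$ on $\Omega$. Then $f_n(c-\rho)<0<f_n(c+\rho)$, so $f_n$ has a real zero $\lambda\in K$, which is simple because $|f_n'|\ge\frac12$. Any zero $\mu\in\Omega$ lies in $K$ by \eqref{eq:near}, so the mean value inequality on the segment from $\lambda$ to $\mu$ gives
\[
|\lambda-\mu|=|E_n(\lambda)-E_n(\mu)|\le\tfrac12|\lambda-\mu| .
\]
Hence $\mu=\lambda$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Schiavoni-Piazza, Meadon, Serra-Capizzano]\label{thm:main}
For every fixed $\beta>1$, the sequence $\{B_n\}_{n\in\N}$ is strongly clustered at $S^1$. More precisely, given $\epsilon>0$, the following statements hold for all large $n$.
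\begin{itemize}
\item[(i)] If $\beta\ge2$, every eigenvalue of $B_n$ is within distance $\epsilon$ of $S^1$.
\item[(ii)] If $1<\beta<2$, then $B_n$ has a unique eigenvalue $\lambda_m$ of smallest modulus and a unique eigenvalue $\lambda_M$ of largest modulus. Both are simple, real, and positive, and $\lambda_m\to\beta-1$, $\lambda_M\to(\beta-1)^{-1}$ as $n\to\infty$. The other $n-2$ eigenvalues are within distance $\epsilon$ of $S^1$.
\end{itemize}
\end{theorem}

The proof rests on one identity for $p_n$, which we then rewrite in two ways so that Lemma~\ref{lem:linear} applies.

\begin{lemma}\label{lem:poly}
For every $n\ge1$,
\begin{equation}\label{eq:poly}
(t-1)\,p_n(t)=t^n(t-s_n)-1+\sum_{k=1}^n\beta^{-k}t^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
The difference matrix $D=I-J$ is invertible, commutes with $J$, and satisfies $e^TD=e_n^T$. Moreover, $v-e_1=Dw$, where $w_k=s_k-1$. Therefore
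\[
D^{-1}B_nD=J+we_n^T .
\]
This is the companion matrix with last column $w$, so
\[
p_n(t)=t^n+\sum_{k=1}^n(1-s_k)\,t^{k-1}.
\]
Multiplying by $t-1$ and using $s_k-s_{k-1}=\beta^{-k}$, with $s_0=0$, gives \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $r\in(\beta^{-1},1)$ so close to $1$ that the annulus $r\le|t|\le r^{-1}$ lies within distance $\epsilon$ of $S^1$. If $a<1$, require also $r>a$. The complement of the annulus consists of
\[
\Omega^-=\{|t|<r\}\qquad\text{and}\qquad\Omega^+=\{|t|>r^{-1}\}.
\]
On $\Omega^-$ we multiply \eqref{eq:poly} by $\beta-t$, which makes the sum telescope to $1-\beta^{-n}t^n$. On $\Omega^+$ we divide \eqref{eq:poly} by $t^n$. The results are
\begin{align}
(\beta-t)(t-1)\,p_n(t)&=t-a+\underbrace{t^n\bigl[(\beta-t)(t-s_n)-\beta^{-n}\bigr]}_{E_n^-(t)},\label{eq:in}\\
t^{-n}(t-1)\,p_n(t)&=t-a^{-1}+\underbrace{a^{-1}\beta^{-n}-t^{-n}+\sum_{k=1}^n\beta^{-k}t^{-(n+1-k)}}_{E_n^+(t)}.\label{eq:out}
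\end{align}
The factors multiplying $p_n$ do not vanish on $\Omega^-$ and $\Omega^+$, respectively. So the zeros of the right-hand sides in these regions are exactly the eigenvalues of $B_n$ there, with the same multiplicities.

The error $E_n^-$ is $t^n$ times a quadratic whose coefficients are bounded in $n$. Hence, uniformly on $\Omega^-$, it is $O(r^n)$ and its derivative is $O(nr^n)$. On $\Omega^+$ both $\beta^{-1}$ and $|t|^{-1}$ are less than $r$, so each of the $n+2$ terms of $E_n^+$ is $O(r^n)$, and differentiation multiplies its modulus by at most $n$. Hence, uniformly on $\Omega^+$, the error $E_n^+$ is $O(nr^n)$ and its derivative is $O(n^2r^n)$. Thus Lemma~\ref{lem:linear} applies on $\Omega^-$ with $c=a$, and on $\Omega^+$ with $c=a^{-1}$.

If $\beta\ge2$, then $a\ge1$, so $a\notin\overline{\Omega^-}$ and $a^{-1}\notin\overline{\Omega^+}$. For large $n$, all the eigenvalues therefore lie in the annulus, which proves (i).

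If $1<\beta<2$, then $a\in\Omega^-$ and $a^{-1}\in\Omega^+$. For large $n$, each region therefore contains exactly one eigenvalue, and the other $n-2$ lie in the annulus. The two exceptional eigenvalues have the smallest and the largest modulus. They are simple and real, and they tend to $a>0$ and $a^{-1}>0$, so they are eventually positive. This proves (ii).
\end{proof}

\section{Numerics, Concluding Remarks, Open Problems}\label{sec:end}

The proof is complete at this point. We add that it also measures how fast the outliers converge.

\begin{observation}\label{obs:rate}
Let $1<\beta<2$ and fix $r$ with $\max\{a,\beta^{-1}\}<r<1$. By \eqref{eq:near} and the bounds on $E_n^\pm$,
\[
\lambda_m-a=O(r^n),\qquad \lambda_M-a^{-1}=O(nr^n).
\]
In particular $(\lambda_m/a)^n\to1$, and setting $t=\lambda_m$ in \eqref{eq:in} gives
\[
\lambda_m-a\sim(a^{-1}-a)\,a^n .
\]
Setting $t=\lambda_M$ in \eqref{eq:out} gives
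\[
\beta^n(a^{-1}-\lambda_M)=a^{-1}-\Bigl(\frac{\beta}{\lambda_M}\Bigr)^n+\frac1{\lambda_M}\sum_{j=0}^{n-1}\Bigl(\frac{\beta}{\lambda_M}\Bigr)^j .
\]
If moreover $\beta<(1+\sqrt5)/2$, then $\beta/\lambda_M\to a\beta<1$, and hence
\[
a^{-1}-\lambda_M\sim\Bigl(a^{-1}+\frac1{a^{-1}-\beta}\Bigr)\beta^{-n}.
\]
\end{observation}

For $\beta=4/3$ the last formula becomes $3-\lambda_M\sim\frac{18}{5}(3/4)^n$. As Table~\ref{tab} shows, this accounts for the fast convergence seen in the high precision experiments of \cite[Section 5]{SMS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
$n$ & $3-\lambda_M$, from \cite{SMS} & $\frac{18}{5}(3/4)^n$\\ \hline
$50$ & $2.03876\cdot10^{-6}$ & $2.03876\cdot10^{-6}$\\ \hline
$100$ & $1.15459\cdot10^{-12}$ & $1.15459\cdot10^{-12}$\\ \hline
\end{tabular}
\caption{The error of the largest outlier for $\beta=4/3$, to six significant digits.}\label{tab}
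\end{table}

We have not revisited the additional results of \cite{SMS} on the distribution in the Weyl sense and on the case $\beta=1$. That paper also asks about the matrices $J-e_1e^T+vz^T$, where $z\ne e$ has entries in $\{0,1\}$. There the correction has in general rank two, and conjugation by $D$ need not produce a companion matrix, so our argument does not settle that question.

\end{document}
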